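# Existence and Characterization of Minimax Optimal Sequential Tests for Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax sequential testing problem of Fauß, Zoubir and Poor is solved for arbitrary measurable families of dominated uncertainty sets. Compactness, convexity and the existence of least favorable distributions are not assumed. First, the minimax cost is identified as the greatest solution of a Bellman equation. Second, necessary and sufficient conditions for minimax optimality are derived. Third, a single time-homogeneous rule, whose statistic is a vector of remaining error probabilities, is shown to attain every achievable combination of worst-case run length and error probabilities. It terminates whenever the run length is controlled under all hypotheses; otherwise a decision at infinity can be unavoidable. For finite state spaces, least favorable distributions are shown to exist for all density bands, compact or not. A truncation bound of sharp order and the convergence of an iterative design procedure are also established. An example shows that tests based on the likelihoods of least favorable distributions can miss the minimax cost by an arbitrarily large factor.

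## 1 Introduction

A sequential test saves samples only as long as its model is accurate. Under mismatch, both its run length and its error probabilities can deteriorate. Kiefer and Weiss [13] proposed a minimax remedy for the first effect, and Huber [10] for the second.

Fauß, Zoubir and Poor [7] combined both criteria for multiple hypotheses on a Markov process. Their main result [7, Theorems 7–9] assumes that a supremum in a Bellman equation is attained. It states that every optimal test for the resulting least favorable distributions is minimax optimal. They conjecture that minimax solutions exist without compactness of the uncertainty sets [7, Section 7.2], and they ask whether their design procedure converges [7, Section 8].

This paper replaces their sufficient condition by an existence theorem and an exact characterization. The contributions are the following.

- The minimax cost, and the whole region of achievable worst-case performance, are determined without compactness, convexity or attainment assumptions (Theorems 1 and 4).
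- Conditions for minimax optimality are given that are both necessary and sufficient (Theorem 3).
- Minimax tests are shown to exist, which proves the conjecture of [7] as far as tests are concerned (Theorem 4). One time-homogeneous rule solves all weighted and all constrained problems. For constrained problems, it is started at the prescribed error probabilities, and no Lagrange multiplier needs to exist.
- For finite state spaces, least favorable distributions are shown to exist for all density bands and total variation balls (Theorem 2). For countable state spaces this can fail.
- If the run length is controlled under all hypotheses, truncation, value iteration and the design iteration of [7] converge at rate $1/N$ (Theorem 5).

A change of test statistic is unavoidable. Section 7.1 gives an example with four letters and compact convex uncertainty sets in which no test based on the least favorable likelihoods is better than guessing, although the minimax test is almost error free. In particular, [7, Theorem 8] does not hold as stated. Its conclusion is recovered in Section 6.1 when ties have probability zero.

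Earlier work on robust sequential tests is largely asymptotic; see [20], and [17] for error exponents against adaptive adversaries. Apart from [7], the closest exact results concern the nonparametric Kiefer–Weiss problem, in which two simple i.i.d. hypotheses are tested and the run length is controlled under all distributions. Fauß and Poor [5] give separate necessary and sufficient conditions for it. They conjecture that least favorable distributions exist beyond discrete sample spaces, which Theorem 2 confirms. Fauß, Poor and Zoubir [6] solve that problem explicitly by tracking the likelihood ratio and the expected remaining sample size. Neither paper allows uncertainty in the hypotheses.

Several ideas used below come from other settings. Promised payoffs serve as state variables in repeated games [1], in games with incomplete information [4, 8] and in constrained control [2]. Conditional error probabilities play a similar role in adaptive trials [18]. The recursion builds on [7, 19] and on robust dynamic programming [11], and its greatest solution is analogous to the value of a gambler-and-stopper game [16]. Komlós's theorem was applied to composite testing in [3]. Existence by weak compactness goes back to Wald [21], but that argument requires sampling to be costly under every hypothesis, which is not assumed here. It also gives no information on the form of the test.

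Section 2 fixes the model. Sections 3 and 4 treat the cost function and least favorable distributions. The main results are in Section 5, followed by a discussion and examples in Sections 6 and 7. Proofs are collected in the appendices.

## 2 Notation and Problem Formulation

### 2.1 Notation

Fix $K\ge2$. Vectors of length $K+1$ are indexed by $k=0,\dots,K$. Products and inequalities of vectors are element-wise, $|z|=\sum_k|z_k|$, and $0\cdot\infty=0$. Let $\Delta$ be the probability simplex in $\mathbb R^K$, and put
$$\mathbb W=[0,\infty]\times[0,1]^K,\qquad e=(1,0,\dots,0),\qquad \ell(\delta)=(0,\mathbf 1-\delta)\quad(\delta\in\Delta).$$
The letter $z$ denotes a vector in $\mathbb R_{\ge0}^{K+1}$. A *rational mixture* is a finite convex combination with rational coefficients.

### 2.2 Underlying stochastic process

The observations $X_1,X_2,\dots$ and the states $\Theta_0,\Theta_1,\dots$ take values in standard Borel spaces $\Omega_X$ and $\Omega_\Theta$. The initial state $\theta_0$ is known, and $\Theta_{n+1}=\xi_{\Theta_n}(X_{n+1})$ for a jointly Borel map $\xi$. The state may be the entire history.

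As in [7], all conditional distributions have densities with respect to a $\sigma$-finite measure $\mu$. Passing to an equivalent measure, $\mu$ is taken to be a probability measure. Unless a law is named, "a.s." and $E$ refer to $\mu^{\mathbb N}$.

A Borel set $S\subset\Omega_\Theta$ is *invariant* if $\theta_0\in S$ and $\mu(\xi_\theta\in S)=1$ for all $\theta\in S$. A relation between functions of $(z,\theta)$ holds *on $S$* if it holds for all $z$ and all $\theta\in S$.

### 2.3 Uncertainty model and hypotheses

For each $k=0,\dots,K$ and each $\theta$, a nonempty set $\mathcal P^{(k)}_\theta$ of probability densities is given. Only measurability is required of these sets.

**Assumption.** There are jointly Borel functions $p^{k,i}_\theta(x)$, $i\ge1$, such that $\{p_\theta^{k,i}:i\ge1\}$ is an $L^1(\mu)$-dense subset of $\mathcal P_\theta^{(k)}$ for all $k$ and $\theta$.

Since $L^1(\mu)$ is separable, the assumption always holds when $\Omega_\Theta$ is countable.

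Let $\mathcal C_\theta^{(k)}$ be the closed convex hull of $\mathcal P_\theta^{(k)}$ in $L^1(\mu)$, and let $\mathcal C_\theta=\prod_k\mathcal C_\theta^{(k)}$. For Borel $v:\Omega_X\to\mathbb W$, define $\overline E_\theta v\in\mathbb W$ by
$$(\overline E_\theta v)_k=\sup_{p\in\mathcal P^{(k)}_\theta}\int v_k\,p\,d\mu .\tag{2.1}$$
By Fatou's lemma, the supremum is the same over $\{p^{k,i}_\theta:i\ge1\}$ and over $\mathcal C_\theta^{(k)}$.

Let $\mathcal P_k(\theta)$ be the set of laws on $\Omega_X^{\mathbb N}$ generated, from the initial state $\theta$, by Borel conditional densities $\kappa_n(\cdot\mid x_1,\dots,x_n)\in\mathcal P^{(k)}_{\theta_n}$, $n\ge0$. These densities may depend on the past, as the least favorable distributions of [7] do. Define $\mathcal C_k(\theta)$ in the same way from the hulls. The argument $\theta_0$ is omitted.

The hypotheses are $\mathcal H_k:\mathbb P\in\mathcal P_k$ for $k=1,\dots,K$, and the run length is evaluated over $\mathcal P_0$. Some statements use the *covering condition*
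$$\mathcal P_\theta^{(k)}\subset\mathcal C_\theta^{(0)}\quad\text{for all }k\text{ and }\theta,\tag{2.2}$$
under which the run length is controlled under every hypothesis. It is assumed only where stated.

**Lemma 1.** *For every Borel $f:\Omega_X^{\mathbb N}\to[0,\infty]$, the suprema of $E_{\mathbb P}f$ over $\mathcal P_k(\theta)$ and over $\mathcal C_k(\theta)$ coincide.*

### 2.4 Testing policies

A policy $\pi$ consists of Borel stopping probabilities $\psi_n:\Omega_X^n\to[0,1]$ and decision rules $\delta_n:\Omega_X^n\to\Delta$ for $n\ge0$. It also includes a Borel rule $\delta_\infty:\Omega_X^{\mathbb N}\to\Delta$, used if sampling never stops. Given the data, the stopping time $\tau$ satisfies $\tau\ge n$ with probability
$$s_n=\prod_{m<n}(1-\psi_m),$$
and $s_\infty=\lim_n s_n$. A test that uses other independent randomization reduces to a policy by averaging over that randomization.

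A policy is *closed* if $s_\infty=0$ almost surely under every law in $\mathcal P_0\cup\dots\cup\mathcal P_K$. For closed policies, $\delta_\infty$ is irrelevant. Admitting policies that are not closed does not change the minimax cost (Theorem 1), but it can be necessary for attaining it (Section 7.2).

### 2.5 Performance metrics and problem formulation

The expected run length and the error probabilities are
$$\gamma(\pi,\mathbb P)=E_{\mathbb P}\sum_{n\ge1}s_n,\qquad \alpha_k(\pi,\mathbb P)=E_{\mathbb P}\Big[\sum_{n\ge0}s_n\psi_n\ell_k(\delta_n)+s_\infty\ell_k(\delta_\infty)\Big].$$
The worst-case performance $r(\pi)\in\mathbb W$ has entries $r_0=\sup_{\mathcal P_0}\gamma$ and $r_k=\sup_{\mathcal P_k}\alpha_k$. For $\mathbf P=(\mathbb P_0,\dots,\mathbb P_K)$, let
$$L_z(\pi,\mathbf P)=z_0\gamma(\pi,\mathbb P_0)+\sum_{k=1}^Kz_k\alpha_k(\pi,\mathbb P_k).$$
Its supremum over $\prod_k\mathcal P_k$ is $\langle z,r(\pi)\rangle$. The *weighted problem* is
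$$\inf_\pi\ \langle z,r(\pi)\rangle,\tag{2.3}$$
where [7] takes $z=(1,\lambda)$. For $\overline\alpha\in[0,1]^K$, the *constrained problem* is
$$\inf_\pi\ r_0(\pi)\quad\text{subject to}\quad r_k(\pi)\le\overline\alpha_k,\quad k=1,\dots,K.\tag{2.4}$$

## 3 Properties of the Cost Function

The cost of stopping is $g(z)=\min_{\delta\in\Delta}\langle z,\ell(\delta)\rangle$. For a nonnegative Borel function $V(z,\theta)$, define
$$D_V(z,\theta;p)=\int V\big(zp(x),\xi_\theta(x)\big)\,\mu(dx),\qquad d_V(z,\theta)=\sup_{p\in\mathcal C_\theta}D_V(z,\theta;p),$$
and
$$TV=\min\{g,\ z_0+d_V\}.\tag{3.1}$$
This is the operator of [7], with the cost coefficients absorbed into $z$ and the uncertainty sets replaced by their hulls.

Let $\mathcal V$ be the class of Borel functions $V$ with $0\le V\le g$ that are concave and positively homogeneous in $z$ and 1-Lipschitz in each of $z_1,\dots,z_K$. For $V\in\mathcal V$, put
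$$R^V_\theta=\{w\in\mathbb W:\langle z,w\rangle\ge V(z,\theta)\text{ for all }z\}.$$
Further, let $A^V_\theta=\{a\in[0,1]^K:(\infty,a)\in R^V_\theta\}$ and
$$\Gamma^V(a,\theta)=\sup_{\lambda\in\mathbb R^K_{\ge0}}\big\{V((1,\lambda),\theta)-\langle\lambda,a\rangle\big\}.\tag{3.2}$$
The function $\Gamma^V$ is nonnegative and Borel, and it is convex and lower semicontinuous in $a$. By homogeneity,
$$R^V_\theta=\{(w_0,a):a\in A^V_\theta,\ w_0\ge\Gamma^V(a,\theta)\}.\tag{3.3}$$

**Lemma 2.** *Let $V\in\mathcal V$.*

1. *$V$ is nondecreasing and lower semicontinuous in $z$, and $V(z,\theta)=\sup\{V(y,\theta):0\le y\le z,\ y\text{ rational}\}$.*
2. *The sets $R_\theta^V$ are compact and convex, their graph is Borel, and $V(z,\theta)=\min_{w\in R^V_\theta}\langle z,w\rangle$.*
3. *$TV\in\mathcal V$.*

The next lemma converts one application of $T$ into one step of a test. It does not require the supremum in $d_V$ to be attained.

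**Lemma 3.** *Let $V\in\mathcal V$. For every $\theta$ and every $w\in R_\theta^{TV}$, there are $\psi\in[0,1]$, $\delta\in\Delta$ and vectors $a(x)\in A^V_{\xi_\theta(x)}$, $x\in\Omega_X$, such that*
$$w\ge\psi\,\ell(\delta)+(1-\psi)\big(e+\overline E_\theta v\big),\qquad v(x)=\big(\Gamma^V(a(x),\xi_\theta(x)),\,a(x)\big).\tag{3.4}$$
*One can choose $\psi$ and $\delta$ Borel in $(w,\theta)$, and $a$ Borel in $(w,\theta,x)$.*

The equation $V=TV$ can have several solutions. For instance, if all uncertainty sets consist of the constant density, both $g$ and $g\,\mathbf 1_{\{z_0>0\}}$ solve it. The relevant solution is the greatest one.

**Theorem 1.** *There are $\rho\in\mathcal V$ and an invariant set $S$ such that $\rho=T\rho$ on $S$. If $V\in\mathcal V$ satisfies $V\le TV$ on some invariant set, then $V\le\rho$ on that set. For every $z$,*
$$\rho(z,\theta_0)=\sup_{\mathbf Q\in\prod_k\mathcal C_k}\ \inf_\pi L_z(\pi,\mathbf Q)=\inf_\pi\,\langle z,r(\pi)\rangle=\inf_{\pi\text{ closed}}\langle z,r(\pi)\rangle.\tag{3.5}$$

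Lemmas 1–3 and Theorem 1 are proven in Appendices A–C. From now on $\rho$ and $S$ are fixed, and the superscript is dropped from $R^\rho$, $A^\rho$ and $\Gamma^\rho$. Write
$$\partial\rho(z,\theta)=\{w\in R_\theta:\langle z,w\rangle=\rho(z,\theta)\}.$$
This set is never empty. When all entries of $z$ are positive, it is the usual superdifferential.

## 4 Least Favorable Distributions

Let $q_n(\cdot\mid x_1,\dots,x_n)\in\mathcal C_{\theta_n}$ be Borel conditional densities generating $\mathbf Q\in\prod_k\mathcal C_k$. The weighted likelihoods are
$$Z_0=z,\qquad Z_{n+1}=Z_n\,q_n(X_{n+1}\mid X_1,\dots,X_n).\tag{4.1}$$
The vector $\mathbf Q$ is called *least favorable* if it attains the supremum in (3.5).

**Theorem 2.**

1. *Suppose that the supremum defining $d_\rho$ is attained on $S$. Then, for each $z$, the $q_n$ can be chosen to maximize $D_\rho(Z_n,\Theta_n;\cdot)$ a.s., and every such choice is least favorable.*
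2. *Suppose that $\Omega_\Theta$ is finite. Then $T^Ng\downarrow\rho$ on $S$. The suprema defining $d_\rho$ and $d_{T^Ng}$ are attained on $S$, provided that each $\mathcal P_\theta^{(k)}$ is one of the following:*
   - *a uniformly integrable set;*
   - *a density band $\{p:p'\le p\le p''\}$ with $0\le p'\le p''\le\infty$;*
   - *a total variation ball $\{p:\int(p^\circ-p)_+\,d\mu\le\varepsilon\}$.*

A proof is given in Appendix D. The second part covers $\varepsilon$-contamination and the set of all densities, which in general are not even weakly compact. With a single state, it proves the conjecture in [5, Section 3] for every standard Borel sample space.

## 5 Minimax Optimal Sequential Tests

Theorems 3 and 4 below are the main results. Neither uses least favorable distributions.

**Definition.** A *certificate* for a policy $\pi$ is a sequence of Borel maps $W_n=(W_{0,n},\dots,W_{K,n}):\Omega_X^n\to\mathbb W$ with the following properties. For every $n\ge0$, a.s.,
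$$W_n\in R_{\Theta_n},\tag{5.1}$$
$$W_n\ge\psi_n\ell(\delta_n)+(1-\psi_n)\big(e+\overline E_{\Theta_n}W_{n+1}\big),\tag{5.2}$$
where $\overline E_{\Theta_n}$ acts on the last argument of $W_{n+1}$. Moreover, for all $k\ge1$ and $\mathbb P\in\mathcal P_k$,
$$\ell_k(\delta_\infty)\le\limsup_nW_{k,n}\qquad\mathbb P\text{-a.s. on }\{s_\infty>0\}.\tag{5.3}$$

For closed policies, (5.3) is void, so that only the two one-step conditions remain.

**Theorem 3.** *A policy satisfies $r(\pi)\le w$ if and only if it has a certificate with $W_0\le w$. Moreover:*

1. *$\pi$ solves (2.3) if and only if it has a certificate with $W_0\in\partial\rho(z,\theta_0)$.*
2. *$\pi$ solves (2.4) if and only if it has a certificate with $W_0\le(\Gamma(\overline\alpha,\theta_0),\overline\alpha)$.*
3. *Whenever $(\psi_n,\delta_n,W_n)_{n\ge0}$ satisfies (5.1) and (5.2), there is a Borel rule $\delta_\infty$ that satisfies (5.3).*

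**Theorem 4.** *There are Borel maps $\psi(a,\theta)$, $\delta(a,\theta)$ and $\varphi(a,\theta,x)$, not depending on $z$ or $\overline\alpha$, with the following property. For every $\overline\alpha\in A_{\theta_0}$, the time-homogeneous rules*
$$B_0=\overline\alpha,\quad B_{n+1}=\varphi(B_n,\Theta_n,X_{n+1}),\quad\psi_n=\psi(B_n,\Theta_n),\quad\delta_n=\delta(B_n,\Theta_n),\tag{5.4}$$
*together with a suitable $\delta_\infty$, form a policy $\pi_{\overline\alpha}$ with $r(\pi_{\overline\alpha})\le(\Gamma(\overline\alpha,\theta_0),\overline\alpha)$. Consequently:*

1. *$R_{\theta_0}=\{w\in\mathbb W:r(\pi)\le w\text{ for some policy }\pi\}$.*
2. *Problem (2.4) is feasible if and only if $\overline\alpha\in A_{\theta_0}$. In that case its value is $\Gamma(\overline\alpha,\theta_0)$, and $\pi_{\overline\alpha}$ solves it.*
3. *Problem (2.3) is solved by $\pi_a$ for every $(w_0,a)\in\partial\rho(z,\theta_0)$.*
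4. *Under (2.2), $\pi_{\overline\alpha}$ is closed whenever $\Gamma(\overline\alpha,\theta_0)<\infty$. This includes the policies in part 3 whenever $z_0>0$.*

When least favorable distributions are available, they are linked to the certificate as follows.

**Corollary 1.** *Let $\mathbf Q$ and $Z_n$ be as in Theorem 2(1). Let $\pi$ solve (2.3), and let $W$ be a certificate with $W_0\in\partial\rho(z,\theta_0)$. Then $(\pi,\mathbf Q)$ is a saddle point of $L_z$. Moreover, a.s. on $\{s_n>0\}$, it holds that $W_n\in\partial\rho(Z_n,\Theta_n)$ and*
$$\begin{aligned}\psi_n>0&\ \Longrightarrow\ \langle Z_n,\ell(\delta_n)\rangle=g(Z_n)=\rho(Z_n,\Theta_n),\\ \psi_n<1&\ \Longrightarrow\ Z_{0,n}+d_\rho(Z_n,\Theta_n)=\rho(Z_n,\Theta_n).\end{aligned}\tag{5.5}$$

The proofs are in Appendices E and F.

## 6 Discussion

### 6.1 Error budgets and likelihoods

The statistic $B_n$ is a vector of error budgets. Its $k$th entry bounds the worst-case probability of an error under $\mathcal H_k$, given the observations so far and given that the test has not yet stopped. It has $K$ entries, as many as the normalized likelihood vector of [7]. The update $\varphi$ redistributes the budgets over the possible next observations. It is obtained from the feasibility problem (3.4), and no closed form is claimed.

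The conditions (5.5) are the optimality conditions for the simple hypotheses $\mathbf Q$. They are used in [7] as sufficient conditions for minimax optimality, whereas Corollary 1 shows that they are necessary. They fall short of sufficiency because the first-order condition at the maximum of a nonsmooth concave functional holds for some supergradient, not for all. The certificate specifies that supergradient.

Suppose that, a.s., the rule (5.5) meets no tie up to its stopping time, either between stopping and continuing or between two final decisions. Then (5.5) determines all relevant $\psi_n$ and $\delta_n$ up to null sets. Since a minimax policy exists, this rule, with a suitable $\delta_\infty$, is minimax optimal. The conclusion of [7, Theorem 8] therefore holds in the absence of ties.

The reference measure $\mu$ has been retained from [7]. Without one, the minimax identity can fail even for a single observation [15, Example 1.3].

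### 6.2 Truncation and iterative design

The design procedure in [7, Section 8] alternates between two steps, stated here with distributions indexed by the weighted likelihoods. Given jointly Borel densities $q^{(j)}_{z,\theta}\in\mathcal C_\theta$, put
$$T_jV(z,\theta)=\min\{g(z),\ z_0+D_V(z,\theta;q^{(j)}_{z,\theta})\},\qquad\rho_j=\lim_nT_j^ng.$$
Then let $q^{(j+1)}_{z,\theta}$ maximize $D_{\rho_j}(z,\theta;\cdot)$ over $\mathcal C_\theta$. The initial choice $q^{(0)}$ is arbitrary. The procedure is defined as long as Borel maximizers exist.

**Theorem 5.** *Assume (2.2). Let $z_0>0$, $\theta\in S$ and $N\ge1$, and put $\varepsilon_N=g(z)^2/(Nz_0)$.*

1. *At $(z,\theta)$, it holds that $T^N0\le\rho\le T^Ng\le T^N0+\varepsilon_N$. In particular, all nonnegative Borel solutions of $V=TV$ on $S$ agree with $\rho$ where $z_0>0$.*
2. *Some policy with $\tau\le N$ satisfies $\langle z,r(\pi)\rangle\le\rho(z,\theta_0)+\varepsilon_N$.*
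3. *Whenever the procedure is defined, $\rho_j$ is nondecreasing in $j$, and $0\le\rho-\rho_N\le\varepsilon_N$ at $(z,\theta)$.*

The proof is in Appendix G. Suprema commute with increasing limits, so the values obtained by inserting $\rho_j$ into (3.2) increase to $\Gamma(\overline\alpha,\theta_0)$. Section 7.3 shows that the bound in part 2 is sharp up to a factor of 16.

## 7 Examples

All sample spaces in this section are countable. By homogeneity, $D_V$ may be computed with probability mass functions. Unless stated otherwise, $K=2$ and $z=(1,\lambda,\lambda)$.

### 7.1 Least favorable likelihoods do not suffice

Let there be a single state, and let $\Omega_X=\{1,2,3,4\}$, $\lambda\ge4$ and $\eta=\lambda^{-2}$. Put
$$Q_1=(1-2\eta,\,0,\,\eta,\,\eta),\qquad Q_2=(0,\,1-2\eta,\,\eta,\,\eta).$$
Let $\mathcal P^{(0)}$ contain only the uniform distribution, and let
$$\mathcal P^{(1)}=\{(1-t_1)Q_1+t_1\mathbf 1_{\{3\}}:0\le t_1\le1\},\qquad\mathcal P^{(2)}=\{(1-t_2)Q_2+t_2\mathbf 1_{\{4\}}:0\le t_2\le1\}.$$

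Consider weights $y=(y_0,c,c)$ with $0<c\eta\le y_0/4$. Every feasible $p$ satisfies $g(yp(x))\le c\eta\le y_0p_0(x)$ for all $x$. Hence $\rho(yp(x))=g(yp(x))$ by (3.1), and
$$D_\rho(y;p)=c\eta\,(2-t_1-t_2).$$
The unique maximizer is $t_1=t_2=0$. By induction, along every sequence with letters in $\{3,4\}$, the least favorable densities of Theorem 2(1) are $Q_1$ and $Q_2$. Along all these sequences, $Z_n$ is the same multiple of $(4^{-n},\lambda\eta^n,\lambda\eta^n)$.

The minimax cost is therefore $\rho(z)=1+2/\lambda$. It is attained by taking one sample and accepting $\mathcal H_1$ on $\{1,3\}$ and $\mathcal H_2$ on $\{2,4\}$.

A policy that sees the data only through $(Z_n)$ treats the sequences $3,3,\dots$ and $4,4,\dots$ alike. The first has probability one under a law in $\mathcal P_1$, and the second under a law in $\mathcal P_2$. Thus $r_1+r_2\ge1$, and the cost of every such policy is at least $\lambda$. Its ratio to the minimax cost is unbounded as $\lambda\to\infty$.

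### 7.2 Convex hulls and decisions at infinity

The hulls in (3.1) cannot be omitted. On $\{1,2\}$, let $\mathcal P^{(1)}$ consist of the two point masses, and let $\mathcal P^{(0)}=\mathcal P^{(2)}$ contain only the uniform distribution. By Lemma 1, $r_1+r_2\ge1$ for every policy, so the minimax cost is $\lambda$. Without hulls, every solution of the Bellman equation satisfies
$$V(y)\le\min\{y_2,\ y_0+V(y_0/2,y_1,y_2/2)\}.$$
Iterating this inequality gives $V(z)\le2$.

Nor can $\delta_\infty$ be omitted; compare [9] on nonterminating optimal tests. Let $K=3$ and $z=(1,1,1,1)$. Under $\mathcal H_3$ and $\mathcal P_0$, all observations equal 3. Under $\mathcal H_1$ and $\mathcal H_2$, they are i.i.d. with two different distributions, each with support $\{1,2\}$.

Every policy costs at least 1. This value is attained by stopping if $X_1=3$, and otherwise sampling forever and using the law of large numbers. A closed policy of cost 1 would have $r_1=r_2=0$. That is impossible, because the two laws are equivalent on every finite horizon.

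### 7.3 Delayed information

Take the history as the state. In the first two examples, $X_1=m\ge2$, then $X_m=k$ under $\mathcal H_k$, and all other observations are 0. Under $\mathcal P_0$, the distribution of $X_m$ on $\{1,2\}$ is arbitrary.

*Value iteration can fail.* Let the distribution of $m$ be arbitrary under both hypotheses, and let $m=2$ under $\mathcal P_0$. Waiting for $X_m$ shows that $\rho(z,\theta_0)\le2$. Choosing $m=N+1$ under both hypotheses shows that $T^Ng(z,\theta_0)=\lambda$ for every $N$. So the limit of $T^Ng$, which defines the cost function in [7], need not be the minimax cost.

*The truncation bound is sharp.* Let $N\ge M\ge2$ be integers and $\lambda=4M$. Let $m$ be uniform on $\{M,N+1\}$ under both hypotheses, and arbitrary on this set under $\mathcal P_0$. Then (2.2) holds.

Consider the test that waits for $X_m$ if $m=M$, waits with probability $(M-1)/N$ if $m=N+1$, and otherwise guesses. Its cost is $3M-2M(M-1)/N$. Now take any policy with $\tau\le N$, and let $u$ be the probability that it observes $X_M$ when $m=M$. Its cost is at least $uM+\lambda(1-u/2)\ge3M$. Truncation therefore loses at least $M^2/N=\varepsilon_N/16$.

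*Least favorable distributions need not exist.* Now let $X_1=m\ge1$ have an arbitrary distribution in all three classes. Under $\mathcal H_k$, let $X_2\in\{1,2\}$ differ from $k$ with probability $\beta_m=(1-1/m)/4$. Under $\mathcal P_0$, let $X_2$ be arbitrary. All later observations are 0, and $\lambda=8$. Every uncertainty set is a density band.

For a fixed $m$, the optimal cost is $2+16\beta_m$, so $\rho(z,\theta_0)\ge6$. The test that takes two samples and accepts $\mathcal H_{X_2}$ costs strictly less than 6 under every fixed $\mathbf Q$. Hence this test is minimax optimal, but the supremum in (3.5) is not attained.

## Appendix A Proofs of Lemmas 1 and 2

**Lemma 1.** By monotone convergence, it suffices to treat $0\le f\le1$. Take a law in $\mathcal C_k(\theta)$ and enumerate the rational mixtures of the $p^{k,i}$. Replace each $\kappa_n$ by the first mixture within $L^1$ distance $\varepsilon2^{-n-1}$ of it. This choice is Borel in the history. By telescoping, the two laws are within $\varepsilon$ in total variation on every finite horizon, and hence on $\Omega_X^{\mathbb N}$.

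The new law can be generated by drawing the index $i$ at each step with an independent uniform variable. Conditionally on all these variables, the law belongs to $\mathcal P_k(\theta)$. So the original expectation is at most $\sup_{\mathcal P_k(\theta)}E_{\mathbb P}f+\varepsilon$. ∎

**Lemma 2.** A concave homogeneous function is superadditive. Since $V\ge0$, it is nondecreasing. For $0<\varepsilon<1$, all $y\ge0$ near $z$ satisfy $y\ge(1-\varepsilon)z$, and some rational $y$ satisfies $(1-\varepsilon)z\le y\le z$. This proves part 1.

For fixed $z$, the map $w\mapsto\langle z,w\rangle$ is continuous from the compact space $\mathbb W$ to $[0,\infty]$. So $R^V_\theta$ is compact and convex. By part 1, rational $z$ suffice in its definition, so the graph is Borel.

Put $z'=z+\varepsilon(0,1,\dots,1)$. If $z_0>0$, let $w$ be a supergradient of $V(\cdot,\theta)$ at $z'$. If $z_0=0$, take a supergradient within the face $\{z_0=0\}$ and set $w_0=\infty$. Monotonicity and the Lipschitz bounds give $w\in\mathbb W$. Homogeneity gives $w\in R^V_\theta$ and
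$$\langle z,w\rangle\le\langle z',w\rangle=V(z',\theta)\le V(z,\theta)+K\varepsilon.$$
Part 2 follows by compactness.

By part 1 and Fatou's lemma, $D_V$ is lower semicontinuous in $p$. Thus $d_V$ is a supremum over countably many tuples of rational mixtures, and it is Borel. Homogeneity and the Lipschitz bounds pass from $V$ to $d_V$. For $p,p'\in\mathcal C_\theta$, convexity of each factor gives $p''\in\mathcal C_\theta$ with $zp+z'p'=(z+z')p''$. Hence $d_V$ is superadditive, and part 3 follows. ∎

## Appendix B Proof of Lemma 3

Two selection theorems are used. Let $G$ be a Borel subset of the product of a standard Borel space and a Polish space.

- If all sections of $G$ are compact, its projection is Borel and $G$ has a Borel selector [12, Theorem 28.8].
- In general, $G$ has a universally measurable selector on its projection [12, Theorem 18.1].

Elements $f\in L^1(\mu)$ are evaluated at points as follows. Fix increasing finite partitions that generate the Borel sets of $\Omega_X$. Let $f(x)$ be the upper limit of the averages of $f$ over the cells containing $x$, with value 0 if this is undefined or infinite. By martingale convergence, this is a version of $f$. The averages are weakly continuous in $f$, so $(f,x)\mapsto f(x)$ is jointly Borel.

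**Lemma 4.** *Let $J$ be finite, and let $H\subset[0,\infty]^J$ contain a finite vector and the midpoint of any two of its finite vectors. Let $u\in\mathbb R^J$ satisfy $\langle y,u\rangle\ge\inf_{h\in H}\langle y,h\rangle$ for all $y$ with positive entries. Then, for every $\varepsilon>0$, some $h\in H$ satisfies $h\le u+\varepsilon\mathbf 1$.*

*Proof.* Let $C$ be the closure of the set of finite vectors that dominate an element of $H$. It is nonempty, convex and closed upwards. If $u\notin C$, some $y\ge0$ satisfies $\langle y,u\rangle<\inf_C\langle y,\cdot\rangle$. Since $C$ lies in the nonnegative orthant, this persists when all entries of $y$ are slightly increased. For positive $y$, the infima over $C$ and $H$ agree, which is a contradiction. So $u\in C$. ∎

*Finitely many constraints.* Fix $\theta$ and $w\in R^{TV}_\theta$. Consider triples $(\psi,\delta,v)$, where $v$ is Borel and $v(x)\in R^V_{\xi_\theta(x)}$. Put
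$$h_{k,i}=\psi\ell_k(\delta)+(1-\psi)\Big(e_k+\int v_k\,p_\theta^{k,i}\,d\mu\Big).$$
Let $J_m=\{(k,i):w_k<\infty,\ i\le m\}$, and let $H$ be the set of resulting vectors indexed by $J_m$. Taking $\psi=1$ gives a finite vector. Midpoints are obtained by averaging $\psi$, $\psi\delta$ and $(1-\psi)v$, which is possible because the sets $R^V$ are convex.

Given positive $y_{k,i}$, put $z_k=\sum_iy_{k,i}$ and $p_k=\sum_iy_{k,i}p^{k,i}_\theta/z_k$. If $w_0=\infty$, put $z_0=0$ and $p_0=p_\theta^{0,1}$. Then
$$\langle y,h\rangle=\psi\langle z,\ell(\delta)\rangle+(1-\psi)\Big(z_0+\int\langle zp(x),v(x)\rangle\,\mu(dx)\Big).$$
By Lemma 2 and the first selection theorem, $v$ can be chosen so that the integrand equals $V(zp(x),\xi_\theta(x))$. Optimizing also over $\psi$ and $\delta$ gives
$$\inf_{h\in H}\langle y,h\rangle\le TV(z,\theta)\le\langle z,w\rangle=\sum_{(k,i)\in J_m}y_{k,i}w_k.$$
By Lemma 4, some triple satisfies
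$$h_{k,i}\le w_k+1/m\qquad\text{for all }(k,i)\in J_m.\tag{B.1}$$
By (3.3), $v_0$ can be lowered so that $v$ has the form in (3.4).

*All constraints.* Let $\mathbb A$ be the set of $[0,1]^K$-valued elements of $L^2(\mu;\mathbb R^K)$. It is compact and metrizable in the weak topology. Let $F_m\subset[0,1]\times\Delta\times\mathbb A$ consist of the $(\psi,\delta,a)$ that satisfy $a(x)\in A^V_{\xi_\theta(x)}$ almost everywhere and (B.1), with $v$ as in (3.4).

The first condition defines a convex and norm-closed set, which is therefore weakly closed. The functional
$$a\mapsto\int\Gamma^V(a(x),\xi_\theta(x))\,p^{0,i}_\theta(x)\,\mu(dx)$$
is convex and, by Fatou's lemma, lower semicontinuous in norm. Hence it is weakly lower semicontinuous. Multiplication by $1-\psi$ preserves lower semicontinuity of a nonnegative function, so $h_{0,i}$ is lower semicontinuous. The other $h_{k,i}$ are continuous.

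Thus the $F_m$ are nonempty, compact and decreasing. Their intersection $F(w,\theta)$ is nonempty and compact, and its elements satisfy (3.4).

*Measurability.* By Fubini's theorem, the graph of $F$ is Borel, so it has a Borel selector. Evaluate the selected $a$ pointwise as above. Finally, replace $a(x)$ by $\mathbf 1\in A^V_{\xi_\theta(x)}$ on the null set where $a(x)\notin A^V_{\xi_\theta(x)}$. ∎

## Appendix C Proof of Theorem 1

The lower bound is established first.

**Lemma 5.** *Let $S'$ be invariant, let $N\le\infty$, and let $V_n\in\mathcal V$ satisfy $V_n\le TV_{n+1}$ on $S'$ for $n<N$. Fix $z$ and $\varepsilon>0$. There are conditional densities, Borel also in the initial state $\theta$, that generate $\mathbf Q\in\prod_k\mathcal C_k(\theta)$ with*
$$L_z(\pi,\mathbf Q)\ge V_0(z,\theta)-\varepsilon$$
*for all $\theta\in S'$ and all policies with $\tau\le N$. Densities that maximize $D_{V_{n+1}}(Z_n,\Theta_n;\cdot)$ a.s. give the same bound with $\varepsilon=0$.*

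*Proof.* Define $Z_n$ by (4.1). Let $q_n$ be the first tuple of rational mixtures that comes within $\varepsilon2^{-n-1}$ of $d_{V_{n+1}}(Z_n,\Theta_n)$. Put $Y_n=V_n(Z_n,\Theta_n)$. Then, a.s.,
$$Y_n\le\psi_n\langle Z_n,\ell(\delta_n)\rangle+(1-\psi_n)\big(Z_{0,n}+E[Y_{n+1}\mid X_1,\dots,X_n]\big)+\varepsilon2^{-n-1}.$$
Multiply by $s_n$, take expectations and sum. For finite $m\le N$, this gives
$$V_0(z,\theta)-\varepsilon\le E\sum_{n<m}\big(s_n\psi_n\langle Z_n,\ell(\delta_n)\rangle+s_{n+1}Z_{0,n}\big)+E[s_mg(Z_m)].$$
Here $Z_{k,n}$ is $z_k$ times the density of $(X_1,\dots,X_n)$ under $\mathbb Q_k$. If $N<\infty$, the choice $m=N$ proves the claim.

If $N=\infty$, the first term converges to $L_z(\pi,\mathbf Q)$ without the contribution of $\delta_\infty$. Let $\mathbb M=K^{-1}\sum_{k\ge1}\mathbb Q_k$. Put $\zeta_k=z_k\,d\mathbb Q_k/d\mathbb M$ for $k\ge1$, and $\zeta_0=0$. The vector $\zeta$ is bounded, and $g$ does not depend on its zeroth argument. By homogeneity and martingale convergence,
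$$E[s_mg(Z_m)]=E_{\mathbb M}\big[s_m\,g\big(E_{\mathbb M}[\zeta\mid X_1,\dots,X_m]\big)\big]\longrightarrow E_{\mathbb M}[s_\infty g(\zeta)].$$
The limit is at most $E_{\mathbb M}[s_\infty\langle\zeta,\ell(\delta_\infty)\rangle]$, which is the missing contribution. ∎

*Step 1: null sets.* Let $\nu=\sum_{n\ge0}2^{-n-1}\nu_n$, where $\nu_n$ is the distribution of $\Theta_n$ under $\mu^{\mathbb N}$. Every Borel set $S_0$ with $\nu(S_0)=1$ contains an invariant set. Indeed, put $S_{j+1}=\{\theta\in S_j:\mu(\xi_\theta\in S_j)=1\}$. Since
$$\int\mu(\xi_\theta\notin S_j)\,\nu(d\theta)\le2\nu(\Omega_\Theta\setminus S_j),$$
all $S_j$ have full measure. They contain the atom $\theta_0$, and their intersection is invariant.

*Step 2: construction of $\rho$.* Let $\mathcal W$ be the set of Borel maps $w:\Omega_\Theta\to\mathbb W$ with the following property. There is a family of policies, jointly Borel in $\theta$ and the data, such that from every initial state $\theta$ the corresponding policy is closed and has worst-case performance at most $w(\theta)$.

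The set $\mathcal W$ contains the constants $\ell(\delta)$. It is closed under mixtures, by initial randomization, and under pasting along Borel subsets of $\Omega_\Theta$.

For each rational $z$, choose a sequence in $\mathcal W$ along which $\int\langle z,w\rangle\,d\nu$ tends to its infimum over $\mathcal W$. Add the constants $\ell(\delta)$ for the vertices $\delta$ of $\Delta$. Let $w^1,w^2,\dots$ enumerate all rational mixtures of these maps, and let $\pi^1,\pi^2,\dots$ be associated families of policies. Define
$$\rho(z,\theta)=\inf_j\,\langle z,w^j(\theta)\rangle.$$
Then $\rho\in\mathcal V$.

For every $w\in\mathcal W$ and rational $z$,
$$\rho(z,\theta)\le\langle z,w(\theta)\rangle\qquad\text{for }\nu\text{-almost all }\theta.\tag{C.1}$$
Otherwise $\langle z,w\rangle\le\rho(z,\cdot)-c$ on a set of positive measure, for some $c>0$. Pasting $w$ on this set into the minimizing sequence would lower every integral by a fixed positive amount. This is impossible, as the infimum is finite.

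Next, apply Lemma 4 to the coordinates in which a given $u\in R_\theta$ is finite. It shows that, for every $\theta$,
$$u\in R_\theta,\ \varepsilon>0\quad\Longrightarrow\quad w^j(\theta)\le u+\varepsilon\mathbf 1\ \text{ for some }j.\tag{C.2}$$

*Step 3: $\rho\le T\rho$.* Fix a rational $z$ and $\varepsilon>0$. Select a Borel map $u(\theta)\in R_\theta^{T\rho}$ with $\langle z,u(\theta)\rangle=T\rho(z,\theta)$. Lemma 3 yields $\psi$, $\delta$ and $v$ for $(u(\theta),\theta)$. By (C.2), there is a least index $j(\theta,x)$ with $w^j(\xi_\theta(x))\le v(x)+\varepsilon\mathbf 1$, and this index is Borel.

Use $\psi$ and $\delta$ at time 0. After observing $X_1=x$, run $\pi^{j(\theta,x)}$ from the state $\xi_\theta(x)$. Under any law in $\mathcal P_k(\theta)$, the conditional law of the remaining observations lies in $\mathcal P_k(\xi_\theta(x))$. So the resulting policy is closed, and by (3.4) its performance is at most $u(\theta)+\varepsilon\mathbf 1$.

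Capping the error coordinates at 1 gives an element of $\mathcal W$. By (C.1), $\rho(z,\theta)\le T\rho(z,\theta)+\varepsilon|z|$ for $\nu$-almost all $\theta$. Step 1 and Lemma 2(1) now give an invariant set $S$ on which $\rho\le T\rho$.

*Step 4: conclusion.* Let $V\in\mathcal V$ satisfy $V\le TV$ on an invariant set. By Lemmas 5 and 1, $V(z,\theta)\le\langle z,w^j(\theta)\rangle$ on that set for all $j$. Hence $V\le\rho$ there.

Since $S$ is invariant, Step 3 implies $T\rho\le T(T\rho)$ on $S$. Taking $V=T\rho$ gives $T\rho\le\rho$, so $\rho=T\rho$ on $S$.

Finally, each term of (3.5) is at most the next one, by Lemmas 5 and 1. The last term is at most $\rho(z,\theta_0)$ by construction. ∎

## Appendix D Proof of Theorem 2

*Part 1.* The set of $(z,\theta,p)$ with $p\in\mathcal C_\theta$ and $D_\rho(z,\theta;p)=d_\rho(z,\theta)$ is Borel. It therefore has a universally measurable selector. Inductively, compose this selector with $(Z_n,\Theta_n)$. The result is Borel outside a Borel $\mu^n$-null set, on which the densities $p^{k,1}_{\Theta_n}$ are used. Lemma 5 with $\varepsilon=0$ shows that every such choice is least favorable.

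*Part 2: convergence.* The functions $V_N=T^Ng$ decrease to some $V_\infty\in\mathcal V$. By induction, $V_N$ is $N$-Lipschitz in $z_0$, and hence continuous. So $V_\infty$ is upper semicontinuous, and by Lemma 2 it is continuous.

Since $\Omega_\Theta$ is finite, Dini's theorem on $\{|z|=1\}$ gives $V_N-V_\infty\le c_N|z|$ with $c_N\to0$. Then $TV_N-TV_\infty\le c_N|z|$, so $V_\infty=TV_\infty$. Theorem 1 gives $V_\infty\le\rho$. Conversely, $\rho=T^N\rho\le V_N$ on $S$. Thus $\rho=V_\infty$ on $S$.

*Part 2: attainment.* It suffices to show that $d_V(z,\theta)$ is attained for every $V\in\mathcal V$ that is continuous in $z$. The idea is to take an almost everywhere limit of a maximizing sequence and to put back the mass lost in the limit.

Set $u_k=p_k''$ for a band, $u_k=\infty$ for a total variation ball, and $u_k=0$ for a uniformly integrable set. Partition $\Omega_X$ into finitely many Borel cells $C$, on each of which $\xi_\theta$ is constant and the ordering of $u_0,\dots,u_K$ is fixed. On $C$, the integrand of $D_V$ is $f_C(p(x))$, where $f_C$ is continuous, concave, homogeneous and nonnegative.

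Komlós's theorem [14] states that an $L^1$-bounded sequence has a subsequence such that the Cesàro means of all its further subsequences converge almost everywhere to the same integrable limit. Apply it coordinatewise to a maximizing sequence. Since $D_V$ is concave in $p$, the means are again maximizing. After passing to a subsequence, there is thus a maximizing sequence $p^n\in\mathcal C_\theta$ with
$$p^n\to\bar p\ \text{ almost everywhere},\qquad\int_Cp^n\,d\mu\to\int_C\bar p\,d\mu+m^C\ \text{ for every cell }C.$$
By Fatou's lemma, $m^C\ge0$. Let $I_C=\{k:\int_Cu_k\,d\mu=\infty\}$. For $k\notin I_C$, the $p^n_k$ are uniformly integrable on $C$, so $m^C_k=0$.

By Egorov's theorem, there are sets $F\subset C$ of arbitrarily small measure such that, on $C\setminus F$, the convergence is uniform and $\bar p$ is bounded. Jensen's inequality and homogeneity give $\int_Ff_C(p^n)\,d\mu\le f_C(\int_Fp^n\,d\mu)$. Letting first $n\to\infty$ and then $\mu(F)\to0$ yields
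$$d_V(z,\theta)\le\sum_C\Big(\int_Cf_C(\bar p)\,d\mu+f_C(m^C)\Big).\tag{D.1}$$

Suppose that $I_C\ne\emptyset$. On $C$, the minimum of the $u_k$ over $k\in I_C$ equals one of them. Hence the nonnegative function $\min_{k\in I_C}(u_k-\bar p_k)$ has infinite integral over $C$. Truncating and normalizing it gives a probability density $h_C$, supported on $C$, such that $|m^C|h_C\le u_k-\bar p_k$ on $C$ for all $k\in I_C$. Put
$$p^*=\bar p+\sum_{C:\,I_C\ne\emptyset}m^Ch_C.$$

Each $p^*_k$ integrates to one, and it lies in $\mathcal C_\theta^{(k)}$ in each of the three cases:

- For a band, $p'_k\le p_k^*\le p''_k$ by the choice of $h_C$.
- For a total variation ball, use $p_k^*\ge\bar p_k$ and Fatou's lemma.
- For a uniformly integrable set, $p_k^*=\bar p_k$ is the $L^1$ limit of $p_k^n$.

By superadditivity of $f_C$, the value $D_V(z,\theta;p^*)$ is at least the right-hand side of (D.1). ∎

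## Appendix E Proofs of Theorems 3 and 4

*Step 1: a certificate bounds the performance.* Fix $k$ with $W_{k,0}<\infty$, and let $\mathbb P\in\mathcal P_k$. Each finite-dimensional marginal of $\mathbb P$ is absolutely continuous with respect to $\mu^n$. So, by (5.2),
$$M_n=\sum_{m<n}\big(s_m\psi_m\ell_k(\delta_m)+s_{m+1}e_k\big)+s_nW_{k,n}\tag{E.1}$$
is a nonnegative $\mathbb P$-supermartingale.

For $k=0$, monotone convergence gives $\gamma(\pi,\mathbb P)\le W_{0,0}$. For $k\ge1$, $M_n$ converges $\mathbb P$-a.s., so $W_{k,n}$ converges on $\{s_\infty>0\}$. By (5.3) and Fatou's lemma,
$$\alpha_k(\pi,\mathbb P)\le E_{\mathbb P}\lim_nM_n\le W_{k,0}.$$
Hence $r(\pi)\le W_0$.

*Step 2: every policy has a certificate with $W_0=r(\pi)$.* Let $\kappa$ be a sequence of Borel conditional densities with values in the hulls $\mathcal C^{(k)}$. Fix the first $n$ observations and restart $\pi$ at time $n$. Let $J^\kappa_{k,n}$ be the remaining expected run length (if $k=0$) or the $k$th error probability (if $k\ge1$) under $(\kappa_m)_{m\ge n}$. It is a Borel function of the first $n$ observations, and
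$$J^\kappa_{k,n}=\psi_n\ell_k(\delta_n)+(1-\psi_n)\Big(e_k+\int J^\kappa_{k,n+1}\,\kappa_n\,d\mu\Big).\tag{E.2}$$
Let $W_{k,n}$ be a Borel version of the essential supremum of $J^\kappa_{k,n}$ over $\kappa$, with respect to $\mu^n$. By Lemma 1, $W_0=r(\pi)$.

Two sequences $\kappa$ can be pasted according to the first $n+1$ observations. So the family $\{J^\kappa_{k,n+1}\}$ is closed under maxima, and a sequence in it increases a.s. to $W_{k,n+1}$. Since $J^\kappa_{k,n+1}$ does not depend on $\kappa_n$, one may take $\kappa_n=p^{k,i}_{\Theta_n}$ along this sequence. Monotone convergence in (E.2), followed by the supremum over $i$, gives (5.2).

For each rational $z$, use the densities of Lemma 5 from time $n$ on, with initial state $\Theta_n$ and all $V_m=\rho$. This gives $\langle z,W_n\rangle\ge\rho(z,\Theta_n)-\varepsilon$ a.s., which proves (5.1).

Finally, let $k\ge1$ and let $\kappa$ generate $\mathbb P\in\mathcal P_k$. Given the first $n$ observations, the conditional expectation of the bounded variable defining $\alpha_k$ is
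$$\sum_{m<n}s_m\psi_m\ell_k(\delta_m)+s_nJ^\kappa_{k,n}.$$
By martingale convergence, $s_nJ^\kappa_{k,n}\to s_\infty\ell_k(\delta_\infty)$ $\mathbb P$-a.s. Since $W_{k,n}\ge J^\kappa_{k,n}$ $\mathbb P$-a.s., (5.3) follows.

Steps 1 and 2 prove the first assertion of Theorem 3. They also show that $r(\pi)\in R_{\theta_0}$ for every $\pi$. Together with (3.5), they give Theorem 3(1).

*Step 3: the decision at infinity.* The classes $\mathcal P_k$ need not be dominated on $\Omega_X^{\mathbb N}$, so weak compactness is not available for constructing $\delta_\infty$. Instead, infinitely many closed auxiliary tests are run one after another, and their decisions are averaged.

Let $U_0,U_1,\dots$ be independent uniform variables, independent of the data. The variable $U_n$ serves for the randomization at time $n$. Put $\sigma_1=0$. At time $\sigma_m$, take the least $j$ with
$$w^j(\Theta_{\sigma_m})\le W_{\sigma_m}+m^{-1}\mathbf 1,$$
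and run the policy $\pi^j$ of Appendix C from the state $\Theta_{\sigma_m}$. Such a $j$ exists a.s., by (5.1) and (C.2); on the exceptional set take $j=1$. Let $d_m$ be the decision of this test, and let $\sigma_{m+1}$ be the time at which it stops, plus one.

Fix $k\ge1$ and $\mathbb P\in\mathcal P_k$. The $\sigma_m$ are stopping times of the filtration
$$\mathcal G_n=\sigma(X_1,\dots,X_n,U_0,\dots,U_{n-1}).$$
Given $\mathcal G_{\sigma_m}$, the law of the later observations lies in $\mathcal P_k(\Theta_{\sigma_m})$. The auxiliary tests are closed, so all $\sigma_m$ are finite with probability one. Moreover,
$$\Pr(d_m=k\mid\mathcal G_{\sigma_m})\ge1-W_{k,\sigma_m}-1/m.$$
The decision $d_m$ is $\mathcal G_{\sigma_{m+1}}$-measurable. By the strong law for bounded martingale differences, with probability one,
$$f_k:=\liminf_{M\to\infty}\frac1M\sum_{m=1}^M\mathbf 1_{\{d_m=k\}}\ \ge\ 1-\limsup_nW_{k,n}.$$

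Set all $f_k$ to zero if some $\sigma_m$ is infinite. Then the $f_k$ are Borel functions of the data and of $(U_n)$. They do not depend on $\mathbb P$, and $\sum_kf_k\le1$ everywhere. Let $\bar f_k$ be the integral of $f_k$ over $(U_n)$, and let $\delta_\infty$ have the entries
$$\bar f_k+\frac1K\Big(1-\sum_{l=1}^K\bar f_l\Big).$$
By Fubini's theorem, (5.3) holds. This proves Theorem 3(3).

*Step 4: the time-homogeneous rule.* For $\theta\in S$ and $a\in A_\theta$, the vector $(\Gamma(a,\theta),a)$ lies in $R_\theta=R_\theta^{T\rho}$. Apply Lemma 3 to it with $V=\rho$. Denote the resulting stopping probability, decision rule and next budget by $\psi(a,\theta)$, $\delta(a,\theta)$ and $\varphi(a,\theta,x)$. For all other $(a,\theta)$, put $\psi=1$ and $\varphi=\mathbf 1$, and let $\delta$ be constant.

With $B_n$ as in (5.4), the process $W_n=(\Gamma(B_n,\Theta_n),B_n)$ satisfies (5.1) and (5.2), because $\Theta_n\in S$ a.s. Steps 3 and 1 give
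$$r(\pi_{\overline\alpha})\le(\Gamma(\overline\alpha,\theta_0),\overline\alpha).$$

The set $R_{\theta_0}$ is closed upwards in $\mathbb W$ and contains every $r(\pi)$. So Theorem 4(1) and (2) follow from (3.3), and Theorem 4(3) follows from (3.5). Theorem 3(2) follows from Theorem 4(2) and the first assertion of Theorem 3.

Under (2.2), every $\mathcal P_k$ is contained in $\mathcal C_0$. If $\Gamma(\overline\alpha,\theta_0)<\infty$, Lemma 1 shows that $\tau$ has finite expectation under all these laws, so the policy is closed. In part 3, $z_0\Gamma(a,\theta_0)\le\rho(z,\theta_0)<\infty$. This proves Theorem 4(4). ∎

## Appendix F Proof of Corollary 1

By Lemma 1 and Theorem 2(1),
$$L_z(\pi,\mathbf P)\le\rho(z,\theta_0)\le L_z(\pi',\mathbf Q)$$
for all $\mathbf P\in\prod_k\mathcal C_k$ and all policies $\pi'$. This is the saddle point property.

Suppose that $W_n\in\partial\rho(Z_n,\Theta_n)$ a.s. on $\{s_n>0\}$, as is the case for $n=0$. By (5.1), (5.2) and the choice of $q_n$, a.s. on that set,
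$$\begin{aligned}\rho(Z_n,\Theta_n)&\ge\psi_n\langle Z_n,\ell(\delta_n)\rangle+(1-\psi_n)\Big(Z_{0,n}+\int\langle Z_{n+1},W_{n+1}\rangle\,d\mu\Big)\\&\ge\psi_n\,g(Z_n)+(1-\psi_n)\big(Z_{0,n}+d_\rho(Z_n,\Theta_n)\big)\\&\ge\rho(Z_n,\Theta_n).\end{aligned}$$
Equality holds throughout, which gives (5.5). Where $\psi_n<1$, it also gives $\langle Z_{n+1},W_{n+1}\rangle=\rho(Z_{n+1},\Theta_{n+1})$ for $\mu$-almost every next observation. This completes the induction. ∎

## Appendix G Proof of Theorem 5

Monotonicity of $T$ gives $T^N0\le V\le T^Ng$ on $S$ for every nonnegative Borel solution $V$, including $\rho$.

Choose $w\in R_\theta^{T^N0}$ with $\langle z,w\rangle=T^N0(z,\theta)$. Then $w_0\le g(z)/z_0$. Start from $W_0=w$ at the state $\theta$, and apply Lemma 3 successively with $V=T^{N-1}0,\dots,T^00$. This yields rules that satisfy (5.2) for $n<N$. At time $N$, stop and use a fixed $\delta^*$ with $\langle z,\ell(\delta^*)\rangle=g(z)$. Call this policy $\pi$.

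The supermartingale (E.1) gives $E_{\mathbb P}\sum_{n=1}^Ns_n\le w_0$ for all $\mathbb P\in\mathcal P_0(\theta)$. By Lemma 1 and (2.2), the same holds on every $\mathcal P_k(\theta)$. Hence $E_{\mathbb P}s_N\le w_0/N$ under every hypothesis. Using (E.1) for $k\ge1$ then gives
$$\alpha_k(\pi,\mathbb P)\le w_k+\ell_k(\delta^*)\,w_0/N\qquad\text{for }\mathbb P\in\mathcal P_k(\theta).$$
So the worst-case cost of $\pi$ is at most
$$T^N0(z,\theta)+g(z)w_0/N\le T^N0(z,\theta)+\varepsilon_N.$$
With $\theta=\theta_0$, this proves part 2. By Lemma 5 with $V_n=T^{N-n}g$, together with Lemma 1, the same cost is at least $T^Ng(z,\theta)$. This proves part 1.

For part 3, the sequence $T_j^ng$ decreases in $n$, and dominated convergence gives $\rho_j=T_j\rho_j$. By the choice of $q^{(j+1)}$,
$$T_{j+1}\rho_j=T\rho_j\ge T_j\rho_j=\rho_j.$$
Hence, for all $n\ge1$,
$$T_{j+1}^ng\ge T_{j+1}^n\rho_j\ge T_{j+1}\rho_j=T\rho_j.$$
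It follows that $\rho_{j+1}\ge T\rho_j\ge\rho_j$, and by induction $\rho_N\ge T^N0$. On the other hand, $\rho_N\le T_N^ng\le T^ng$ for every $n$. Part 1 now gives the claim. ∎
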